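\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Om}{\Omega}

\title{A short description of two Blaschke--Santal\'o diagrams\\ via an explicit retraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of I.~Ftouhi states that the Blaschke--Santal\'o diagram of the diameter $d$, the first Dirichlet eigenvalue $\lambda_1$ and the area $A$ of planar convex bodies is the region between the graphs of two continuous functions, the lower one being strictly increasing. We give a short proof of this theorem, with no winding numbers and no study of local extrema in the space of shapes. An explicit retraction gives both the continuity and the absence of holes, and a single Steiner symmetrization gives the monotonicity. The companion theorem on the perimeter, the area and the diameter is proved in the same setting.
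\end{abstract}

\section{Introduction}

Knowing all the inequalities between three shape functionals amounts to knowing the set of values that they can take simultaneously. The study of such sets goes back to W.~Blaschke \cite{blaschke} and L.~Santal\'o \cite{santalo}. Recent examples can be found in \cite{DHP,GHL} for geometric functionals and in \cite{fattah,ftouhi,FL} for variational ones.

We work in the class $\K$ of planar convex bodies, that is, compact convex subsets of $\R^2$ having interior points.

\begin{definition}
Given three homogeneous functionals $J_1,J_2,J_3$ on $\K$, we call Blaschke--Santal\'o diagram of $(J_1,J_2,J_3)$ the image of $\{\Om\in\K\ |\ J_3(\Om)=1\}$ under the map $(J_1,J_2)$.
\end{definition}

Our functionals are the area $A$, the perimeter $P$, the diameter $d$ and the first Dirichlet eigenvalue $\lambda_1$. For a bounded open set $U$, the latter is the minimum of the Rayleigh quotient $\int|\nabla u|^2/\int u^2$ over $H^1_0(U)\setminus\{0\}$. Keeping the names used in \cite{ftouhi}, we consider:
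\begin{itemize}
\item the diagram $\D_1$ of $(P,A,d)$, whose abscissas range over $(2,\pi]$;
\item the diagram $\D_3$ of $(d,\lambda_1,A)$, whose abscissas range over $[x_0,+\infty)$, where $x_0:=2/\sqrt\pi$ is the diameter of a disk of unit area.
\end{itemize}
Our purpose is to give simple and complete proofs of the two main theorems of \cite{ftouhi}.

\begin{theorem}[{\cite[Theorem 2]{ftouhi}}]\label{th:D1}
For $x\in(2,\pi]$, let $\phi(x)$ and $\psi(x)$ be the infimum and the supremum of $A$ over the bodies $\Om\in\K$ with $d(\Om)=1$ and $P(\Om)=x$. Then
$$\D_1=\{(x,y)\ |\ 2<x\le\pi,\ \ \phi(x)\le y\le\psi(x)\},$$
and both $\phi$ and $\psi$ are continuous and strictly increasing.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3]{ftouhi}}]\label{th:D3}
For $x\ge x_0$, let $f(x)$ and $g(x)$ be the infimum and the supremum of $\lambda_1$ over the bodies $\Om\in\K$ with $A(\Om)=1$ and $d(\Om)=x$. Then
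$$\D_3=\{(x,y)\ |\ x\ge x_0,\ \ f(x)\le y\le g(x)\},$$
both $f$ and $g$ are continuous, and $f$ is strictly increasing.
\end{theorem}

Theorem \ref{th:D3} is the harder one. In \cite{ftouhi}, it is obtained by the method that Ftouhi and Lamboley \cite{FL} devised for the triplet $(P,\lambda_1,A)$. The continuity comes from a perturbation lemma on the local extrema of the diameter. The monotonicity comes from the growth of $f$ at infinity and from the fact that $\lambda_1$ has no local minimizer of given area besides the disk \cite[Lemma 3.5]{FL}. Holes are excluded by following the winding numbers of a family of closed curves; this step is outlined in \cite{ftouhi}, with a reference to \cite[Theorem 3.14]{FL} for the details. The winding number argument is also used in \cite{GHL}. More recently, Fattah \cite{fattah} proved an analogue of Theorem \ref{th:D3} for the Cheeger constant in any dimension. His study of the boundary again rests on a perturbation lemma, obtained with continuous Steiner symmetrization.

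Let us comment on what changes here and on what is borrowed:
\begin{itemize}
\item Minkowski combinations of bodies with aligned diameters, and the use of the Brunn--Minkowski inequality along them, are taken from \cite{ftouhi}. There, the excess of area is removed by a homothety. This changes the diameter, so the path leaves its vertical line and a topological argument is needed. We remove the excess by \emph{compressing the body towards its diameter}, which leaves the diameter unchanged. Such compressions were used for another purpose by Delyon, Henrot and Privat \cite[Section 2]{DHP}. As a result, all the vertical sections of $\D_3$ are continuously parametrized by one compact connected space.
\item For the monotonicity, the competitor need not be close to the optimal body: only its diameter has to be controlled. Hence an ordinary Steiner symmetrization, about a line \emph{almost parallel to a diameter}, is enough. Symmetrization about the diameter itself is used in \cite[Theorem 8]{ftouhi} to show that the optimal bodies are symmetric.
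\item We need the equality case of this symmetrization. It is classical, but we include a proof so that only textbook results are quoted. The proof uses polarization, a well-known way to settle such equality cases, see \cite{AA,betsakos,BS}.
\end{itemize}

\textbf{Outline of the paper:} Section \ref{ss:classical} lists the classical tools. Theorem \ref{th:D3} is proved in Section \ref{ss:D3}, where we also note that the monotonicity of $g$, left open in \cite{ftouhi}, follows from a recent result of Faifman and Polterovich. Theorem \ref{th:D1} is proved in Section \ref{ss:D1}.

\section{Proof of Theorems \ref{th:D1} and \ref{th:D3} and related results}

The following notations are used throughout:
\begin{itemize}
\item Families of compact convex sets carry the Hausdorff distance $d^H$. A convex body is identified with its interior when we deal with $\lambda_1$ or with symmetrizations.
\item $I:=[-\frac12,\frac12]\times\{0\}$, and $B$ is the closed disk having $I$ as a diameter.
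\item $\C$ is the family of compact convex sets $K$ such that $I\subset K$ and $d(K)\le1$. Its elements have diameter $1$, and all of them except $I$ belong to $\K$. Every convex body of diameter $1$ is congruent to an element of $\C$.
\item $r(K):=\sqrt{A(K)/A(B)}$ for $K\in\C$.
\end{itemize}

\subsection{Some classical results}\label{ss:classical}

The geometric facts below can be found in \cite{gruber,schneider}. On nonempty compact convex sets, $A$, $P$ and $d$ are continuous and $P$ is Minkowski linear, with the usual convention $P(I)=2$. On $\K$, one has $2d<P\le\pi d$, and $\lambda_1$ is continuous, being homogeneous and monotone for the inclusion.

The family $\C$ is closed and bounded, hence \emph{compact} by Blaschke's selection theorem. If $K,K'\in\C$ and $t\in[0,1]$, then $(1-t)K+tK'$ contains $I$ and has diameter at most $1$ by the triangle inequality. Thus $\C$ is stable under Minkowski combinations, and in particular it is \emph{connected}.

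The isodiametric inequality and its equality case give, for $K\in\C$,
\begin{equation}\label{eq:iso}
r(K)\le1,\quad\text{with equality only for }K=B.
\end{equation}
The Brunn--Minkowski inequality, that is, the concavity of $\sqrt A$ along Minkowski combinations, gives
\begin{equation}\label{eq:BM}
r\big((1-t)K+tB\big)\ge(1-t)\,r(K)+t\qquad(K\in\C,\ t\in[0,1]).
\end{equation}

Let $U$ be a bounded open set and $\ell$ a line. The \emph{Steiner symmetral} $S_\ell U$ is obtained by replacing the intersection of $U$ with each line orthogonal to $\ell$ by the open segment of that line which has the same length and is centered on $\ell$. It is an open set with the same area and the same orthogonal projection on $\ell$ as $U$.

\begin{theorem}[{see \cite[Section 9.1]{gruber} and \cite[Section 2.2]{henrot}}]\label{th:steiner}
For every nonempty bounded open set $U$, one has $\lambda_1(S_\ell U)\le\lambda_1(U)$. If $U$ is convex, then $S_\ell U$ is convex and $d(S_\ell U)\le d(U)$.
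\end{theorem}

Finally, the first eigenfunction of a bounded open convex set can be chosen positive, and its extension by zero is continuous on $\R^2$, see \cite[Chapter 8]{GT}.

\subsection{The diagram \texorpdfstring{$\D_3$}{D3}}\label{ss:D3}

\subsubsection{A retraction lemma and a symmetrization lemma}

The first lemma prescribes the area of an element of $\C$ in a continuous way.

\begin{lemma}[Retraction Lemma]\label{lem:retraction}
There is a continuous map $R:\C\times(0,1]\to\C$ such that $r(R(K,\rho))=\rho$ for all $(K,\rho)$, and $R(K,\rho)=K$ whenever $r(K)=\rho$.
\end{lemma}

\begin{proof}
We first move $K$ towards the disk to gain enough area. Set
$$L:=(1-t)K+tB\in\C,\qquad\text{where}\quad t:=\frac{\max\{\rho-r(K),0\}}{1-r(K)}\in[0,1],$$
with $t:=0$ if $K=B$. By \eqref{eq:iso}, $L$ is well defined and depends continuously on $(K,\rho)$ wherever $K\ne B$. It is also continuous where $K=B$, because $d^H(L,B)\le d^H(K,B)$. By \eqref{eq:BM}, we have $r(L)\ge\max\{r(K),\rho\}\ge\rho$.

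We then remove the excess of area. Set
$$R(K,\rho):=\{(z_1,sz_2)\ |\ (z_1,z_2)\in L\},\qquad\text{where}\quad s:=\frac{\rho^2}{r(L)^2}\in(0,1].$$
The linear map $(z_1,z_2)\mapsto(z_1,sz_2)$ fixes $I$ and does not increase distances, so $R(K,\rho)\in\C$. It multiplies areas by $s$, so $r(R(K,\rho))=\rho$. The map $R$ is continuous since $L$ and $s$ are. If $r(K)=\rho$, then $t=0$ and $s=1$, so $R(K,\rho)=K$.
\end{proof}

The second lemma is only needed for the monotonicity of $f$.

\begin{lemma}\label{lem:strict}
Let $\Om$ be a nonempty bounded open convex set and $\ell$ a line that bisects its area. If $\lambda_1(S_\ell\Om)=\lambda_1(\Om)$, then $\ell$ is an axis of symmetry of $\Om$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the reflection in $\ell$ and $H$ an open half-plane bounded by $\ell$. Let $u$ be a positive first eigenfunction of $\Om$, extended by zero, and put $v:=u\circ\sigma$. Consider the polarization
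$$w:=\max\{u,v\}\ \text{ in }H,\qquad w:=\min\{u,v\}\ \text{ in }\R^2\setminus H.$$
Since $u=v$ on $\ell$, the function $w$ is continuous and lies in $H^1(\R^2)$. Hence $W:=\{w>0\}$ is a bounded open set and $w\in H^1_0(W)$.

On each pair $\{z,\sigma z\}$, the values of $w$ are those of $u$, possibly exchanged. Therefore $S_\ell W=S_\ell\Om$ and $\int w^2=\int u^2$. Moreover,
$$\int|\nabla w|^2=\int_H\big(|\nabla\max\{u,v\}|^2+|\nabla\min\{u,v\}|^2\big)=\int_H\big(|\nabla u|^2+|\nabla v|^2\big)=\int|\nabla u|^2.$$
Applying Theorem \ref{th:steiner} to $W$, we get
$$\lambda_1(\Om)=\lambda_1(S_\ell W)\le\lambda_1(W)\le\frac{\int|\nabla w|^2}{\int w^2}=\lambda_1(\Om).$$
So $w$ minimizes the Rayleigh quotient of $W$, and $-\Delta w=\lambda_1(\Om)w$ in $W$. In the convex set $\Om\cap H\subset W$, the nonnegative function $w-u$ then satisfies $-\Delta(w-u)=\lambda_1(\Om)(w-u)\ge0$. The strong maximum principle leaves two cases:
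\begin{itemize}
\item $w>u$ in $\Om\cap H$. Then $v>0$ there, so $\Om\cap H\subset\sigma(\Om)\cap H$.
\item $w=u$ in $\Om\cap H$. Then $v\le u$ there, and by continuity $v=0$ on $\partial\Om\cap H$. The connected set $\sigma(\Om)\cap H$ thus avoids $\partial\Om$. As it meets $\Om$ near any point of $\ell\cap\Om$, it is contained in $\Om\cap H$.
\end{itemize}
In both cases, the open convex sets $\Om\cap H$ and $\sigma(\Om)\cap H$ are nested. They both have area $A(\Om)/2$, so they coincide, which means that $\sigma(\Om)=\Om$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:D3}}

\textit{\textbf{Continuity and absence of holes:}} For $K\in\C$ and $x\ge x_0$, the body $x\,R(K,x_0/x)$ has diameter $x$ and area $x_0^2A(B)=1$. Conversely, any body of diameter $x$ and area $1$ is congruent to $xK$ for some $K\in\C$ with $r(K)=x_0/x$, and then $K=R(K,x_0/x)$. Consequently,
$$\D_3=\{(x,\Lambda(K,x))\ |\ K\in\C,\ x\ge x_0\},\qquad\text{where}\quad\Lambda(K,x):=\lambda_1\big(x\,R(K,x_0/x)\big).$$
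The function $\Lambda$ is continuous, and $\C$ is compact and connected. Hence, for each $x$, the range of $\Lambda(\cdot,x)$ is a compact interval, necessarily $[f(x),g(x)]$. Furthermore, $\Lambda$ is uniformly continuous on $\C\times[x_0,b]$ for every $b>x_0$, so
$$f=\min_{K\in\C}\Lambda(K,\cdot)\qquad\text{and}\qquad g=\max_{K\in\C}\Lambda(K,\cdot)$$
are continuous.

\medskip
\textit{\textbf{Monotonicity:}} Let $x_0\le a<b$. We show that no $c\in(a,b]$ minimizes $f$ on $[a,b]$. Since $f$ is continuous, its minimum is then attained at $a$ and only there, whence $f(a)<f(b)$.

Take $\Om$ with $A(\Om)=1$, $d(\Om)=c$ and $\lambda_1(\Om)=f(c)$. As $c>x_0$, it is not a disk, so it has finitely many axes of symmetry. (All the axes pass through the centroid, and infinitely many of them would generate a dense group of rotations about this point.) On the other hand, there is a line bisecting the area of $\Om$ in every direction. We can thus choose a bisecting line $\ell$ which is not an axis of symmetry, and whose angle $\theta$ with a diameter of $\Om$ is so small that $c\cos\theta\ge a$.

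The convex set $S_\ell\Om$ has unit area. Its projection on $\ell$ is that of $\Om$, whose length is at least $c\cos\theta$. By Theorem \ref{th:steiner} and Lemma \ref{lem:strict}, its diameter $c'$ satisfies
$$a\le c'\le c\qquad\text{and}\qquad f(c')\le\lambda_1(S_\ell\Om)<\lambda_1(\Om)=f(c).$$
The proof of Theorem \ref{th:D3} is complete.\qed

\subsubsection{Further results and comments}

The two observations below play no role in the proofs of Theorems \ref{th:D1} and \ref{th:D3}.

\begin{itemize}
\item The first half of the proof uses only that $\lambda_1$ is continuous and invariant under rigid motions. It also works in $\R^n$ for all $n\ge2$: take $r(K):=(|K|/|B|)^{1/n}$ and multiply the last coordinate by $s:=(\rho/r(L))^n$. Hence, for \emph{every} continuous functional $J$ on the convex bodies of $\R^n$ that is invariant under rigid motions, the set $\{(d(\Om),J(\Om))\ |\ |\Om|=1\}$ is the closed region between the graphs of two continuous functions. For the Cheeger constant, this recovers \cite[Theorem 1.2 (i)--(ii)]{fattah}.

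\item It is pointed out in \cite{ftouhi} that $g$ would be increasing if $\lambda_1$ had no local maximizer among convex bodies of given area. The missing ingredient is now supplied by a preprint of Faifman and Polterovich \cite[Theorem 1.1]{FP}: if $\Om$ is a convex body and $M\ne\mathrm{Id}$ is a symmetric positive definite matrix of determinant $1$, then $t\mapsto\lambda_1(M^t\Om)$ is strictly log-convex on $\R$. Their theorem has the following consequence.
\end{itemize}

\begin{corollary}
The function $g$ is strictly increasing.
\end{corollary}

\begin{proof}
Let $b>x_0$ and let $c$ maximize $g$ on $[x_0,b]$. It suffices to show that $c=b$. We have $c\ne x_0$, because $g(x_0)=f(x_0)<f(b)\le g(b)$ by \eqref{eq:iso} and Theorem \ref{th:D3}. Suppose that $x_0<c<b$, and let $\Om$ realize $g(c)$. For small $|t|$, the body $\Om_t:=\mathrm{diag}(e^t,e^{-t})\,\Om$ has unit area and diameter in $(x_0,b)$, so $\lambda_1(\Om_t)\le\lambda_1(\Om_0)$. This contradicts the strict log-convexity.
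\end{proof}

\subsection{The diagram \texorpdfstring{$\D_1$}{D1}}\label{ss:D1}

For $x\in(2,\pi]$, let $\C_x:=\{K\in\C\ |\ P(K)=x\}\subset\K$, so that the section of $\D_1$ above $x$ is $A(\C_x)$. Given $p\in(2,\pi]$ and $K\in\C_p$, we join $K$ to the segment and to the disk by setting
$$K^x:=\begin{cases}
\dfrac{x-2}{p-2}\,K+\dfrac{p-x}{p-2}\,I&\text{if }2<x\le p,\\[3mm]
\dfrac{\pi-x}{\pi-p}\,K+\dfrac{x-p}{\pi-p}\,B&\text{if }p<x\le\pi.
\end{cases}$$
The path $x\mapsto K^x$ is continuous, $K^p=K$, and $K^x\in\C_x$ by the linearity of $P$. Taking $K=B$ shows that no $\C_x$ is empty.

\medskip
\textit{\textbf{Absence of holes:}} This step is the same as in \cite{ftouhi}. The family $\C_x$ is compact, and it is connected since it is stable under Minkowski combinations. Hence $A(\C_x)=[\phi(x),\psi(x)]$.

\medskip
\textit{\textbf{Monotonicity:}} If $x<p$, choose $K\in\C_p$ of area $\phi(p)$. Since $I\subset K$, we have $K^x\subset K$, and the inclusion is strict because the perimeters differ. Thus $\phi(x)\le A(K^x)<\phi(p)$.

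If $x>p$, choose $K\in\C_p$ of area $\psi(p)$. Then $K\neq B$, so \eqref{eq:iso} and \eqref{eq:BM} give $r(K^x)>r(K)$. Thus $\psi(x)\ge A(K^x)>\psi(p)$.

\medskip
\textit{\textbf{Continuity:}} Let $x_n\to p$ in $(2,\pi]$. For every $K\in\C_p$, we have $\phi(x_n)\le A(K^{x_n})\le\psi(x_n)$ and $A(K^{x_n})\to A(K)$. Therefore
$$\limsup_{n\to\infty}\phi(x_n)\le\phi(p)\qquad\text{and}\qquad\liminf_{n\to\infty}\psi(x_n)\ge\psi(p).$$
By the compactness of $\C$, every cluster value of $(\phi(x_n))$ or $(\psi(x_n))$ belongs to $A(\C_p)=[\phi(p),\psi(p)]$. It follows that $\phi(x_n)\to\phi(p)$ and $\psi(x_n)\to\psi(p)$, which completes the proof of Theorem \ref{th:D1}.\qed

\end{document}
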